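# Proper Learning of Graph Halfspaces: The Triangle Condition Suffices, Carathéodory Number Two Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the halfspaces of a graph, that is, its partitions into two convex sets, can be learned properly in polynomial time. For shortest-path convexity, finding a halfspace consistent with a sample is NP-hard in general. It was recently shown to be tractable on weakly bridged graphs, pseudo-modular graphs, and basis graphs of matroids (Nair, 2026). Our main result covers every graph that satisfies the *triangle condition*, and hence all weakly modular, meshed, and bipartite graphs. We prove that the halfspaces of such a graph can be partitioned, in polynomial time, into polynomially many Boolean cubes. This gives polynomial-time consistency checking, empirical risk minimization, and exact counting. It follows that proper agnostic learning with optimal sample complexity, and online learning within an additive $O(\log n)$ of the optimal mistake bound, take polynomial time. We also prove that consistency checking is NP-complete for order convexity, which has Carathéodory number two. This settles an open problem of Elaroussi, Nourine, and Vilmin (2024).

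## 1. Introduction

We consider learning a two-class labeling of a known graph when both classes are convex. Call a set of vertices *geodesically convex* if it contains every shortest path between two of its members. Call it a *halfspace* if its complement is convex as well. Halfspaces play the role of linear separators for graph data, and they have been studied in supervised, active, online, and self-directed learning (Seiffarth et al., 2023; Thiessen and Gärtner, 2021, 2022; Sokolov et al., 2024).

A *proper* learner must output a halfspace. It therefore has to solve *halfspace separation*: given vertex sets $A$ and $B$, find a halfspace that contains $A$ and avoids $B$. With noisy labels it faces the harder task of empirical risk minimization (ERM). Listing all halfspaces is not an option, since the complete graph has $2^n$ of them, and separation is NP-complete in general (Seiffarth et al., 2023). Two lines of work have looked for the structure that makes the problem tractable.

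The first line changes the convexity. Separation is polynomial for *monophonic* convexity, in which induced paths replace shortest paths (Bressan et al., 2024; Chepoi, 2024; Elaroussi et al., 2024). This convexity has *Carathéodory number two*: the convex hull of a set is the union of the hulls of its pairs. Elaroussi et al. proved hardness for Carathéodory number three. Their Open Problem 1 asks either to find a natural convexity with Carathéodory number two for which separation is hard, or to show that all such convexities are tractable. They name triangle-path convexity as a candidate.

The second line keeps shortest paths and restricts the graph. Nair (2026) gives polynomial-time separation for weakly bridged graphs, pseudo-modular graphs, and basis graphs of matroids. The first two families consist of *weakly modular* graphs, and all three consist of *meshed* graphs. To our knowledge, the complexity of separation was open for both of these central classes of metric graph theory. All meshed graphs have the following property.

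> **Triangle condition (TC).** If a vertex $x$ is at the same distance $k$ from both ends of an edge, then these ends have a common neighbor at distance $k-1$ from $x$.

We show that this property alone is enough, for separation and also for ERM.

### Our Contributions

Let $G$ have $n$ vertices and clique number $\omega$. Let $\mathcal H$ be its class of geodesic halfspaces, and let $\mathrm{vc}$ be the VC dimension of $\mathcal H$.

1. If $G$ satisfies (TC), we partition $\mathcal H$ into at most $2n\omega^2$ *cubes* in time $\mathrm{poly}(n)$. A cube consists of the labelings obtained from one labeling by flipping any subfamily of a family of disjoint vertex sets.
2. In the PAC setting, we obtain polynomial-time separation and ERM on all such graphs. This gives an efficient proper agnostic learner with the optimal sample complexity $O(\varepsilon^{-2}(\mathrm{vc}+\log(1/\delta)))$.
3. In the online setting, we implement Halving exactly in polynomial time on these graphs. It makes at most $\mathrm{vc}+\log_2(2n\omega)$ mistakes.
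4. We settle the problem of Elaroussi et al. Separation is NP-complete for order convexity, which is the path convexity of directed acyclic graphs. Their candidate, triangle-path convexity, turns out to be tractable.
5. We show that separation becomes NP-complete if the triangle in (TC) may be replaced by a pentagon.

**Organization of the manuscript.** Sections 2 and 3 give background and notation. Sections 4 and 5 state the learning and hardness results. Section 6 develops the structural lemmas, Section 7 describes the algorithm, and Section 8 bounds the size of its output. The remaining proofs are in the appendices.

## 2. Further Related Work

Artigas et al. (2011) proved that it is NP-complete to decide whether a graph has a nontrivial geodesic halfspace. Seiffarth et al. (2023) showed that a greedy algorithm solves separation when any two disjoint convex sets can be separated, a property known as $S_4$. Glantz and Meyerhenke (2017) list the halfspaces of bipartite and planar graphs, which have only polynomially many. Chepoi (2024) studies graphs that satisfy (TC) together with the weaker separation axiom $S_3$. We assume no separation axiom and no bound on the clique number.

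The closest result to ours is that of Nair (2026). We extend it from three graph families to all graphs with (TC), and from separation to optimization and counting.

Our proof uses two ideas developed for monophonic halfspaces. Bressan et al. (2024) guess one cut edge, infer all labels from those of its common neighbors, and observe that nonadjacent common neighbors have opposite labels. Lemma 11 is the geodesic counterpart of these facts. Chepoi (2024) and Bressan et al. (2025) propagate labels through shadows and through equality and difference constraints, and our rules in Lemma 9 are of that kind. Bressan et al. (2025) also decompose monophonic halfspaces into shadows and cells, and derive polynomial-time ERM for them.

The monophonic results depend on the fact that the vertices on each side of the cut that touch the other side form a clique. This fails for geodesic halfspaces, already in a grid. Lemmas 12–14 take its place.

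## 3. Preliminaries

Throughout, $G=(V,E)$ is finite, simple, and connected, with $n\ge2$. We write $d$ for its distance function and
$$I(x,z)=\{y: d(x,y)+d(y,z)=d(x,z)\}.$$
We identify vertex sets with labelings $V\to\{0,1\}$. Then $h\in\mathcal H$ if and only if
$$h(y)\in\{h(x),h(z)\}\qquad\text{whenever } y\in I(x,z). \tag{1}$$

Let $pq$ be an edge and let $d(x,p)=d(x,q)$. An *apex of $x$ over $pq$* is a common neighbor $x'$ of $p$ and $q$ with $d(x,x')=d(x,p)-1$. Note that $x'\in I(x,p)\cap I(x,q)$. Condition (TC) says that an apex always exists.

Bipartite graphs satisfy (TC) vacuously. Weakly modular graphs satisfy it by definition, and they include chordal, bridged, weakly bridged, Helly, pseudo-modular, and median graphs. Meshed graphs, which include weakly modular graphs and basis graphs of matroids, satisfy it too (Bandelt and Chepoi, 2008; Chepoi, 2024).

**Cubes.** A *cube* $Q\subseteq\{0,1\}^V$ is a nonempty set defined by equations of the forms $f(x)=c$, $f(x)=f(y)$, and $f(x)\ne f(y)$. A vertex is *fixed* if its label is constant on $Q$, and *free* otherwise. The free vertices are partitioned into *blocks*, so that $Q$ is obtained from any one of its members by flipping arbitrary sets of blocks. The number of blocks is $\dim Q$. The fixed vertices and the blocks are computable from the equations by graph search.

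For a given cube $Q$, write $x\equiv y$ if $f(x)=f(y)$ for all $f\in Q$. Write $x\perp y$ if $f(x)\neq f(y)$ for all $f\in Q$. One of these relations holds exactly when $x$ and $y$ are both fixed or lie in the same block.

**Other convexities.** A finite *convexity space* is a family of subsets of a ground set, called convex sets, that is closed under intersection and contains the empty set and the ground set (van de Vel, 1993). Halfspaces are again convex sets with convex complement. The space is $S_3$ if every convex set can be separated by a halfspace from every point outside it.

In the *order convexity* of a poset, a set is convex if it contains $y$ whenever it contains some $x$ and $z$ with $x<y<z$. Equivalently, it is closed under directed paths in the Hasse diagram. The hull of $S$ is the union of the order intervals between members of $S$, so the Carathéodory number is at most two. Order convexity is also $S_3$. Indeed, a point outside a convex set $C$ avoids the up-closure or the down-closure of $C$, and both are halfspaces.

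In *triangle-path convexity* (Changat and Mathew, 1999), a set is convex if it contains every triangle path between two of its members. A triangle path is a path whose chords only join vertices two steps apart on it.

## 4. Supervised Learning

The learner receives $G$ and an i.i.d. sample from an unknown distribution on $V\times\{0,1\}$. With probability $1-\delta$, it must output a halfspace whose error is within $\varepsilon$ of the smallest error in $\mathcal H$.

**Theorem 1 (Proper PAC learning is poly-time).** *On graphs satisfying (TC), the class $\mathcal H$ is properly learnable in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$. The sample complexity is*
$$O\Big(\frac{\mathrm{vc}+\log(1/\delta)}{\varepsilon^2}\Big)\ \text{ in the agnostic case,}\qquad O\Big(\frac{\mathrm{vc}\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\Big)\ \text{ in the realizable case.}$$

The agnostic bound matches the general lower bound for VC classes, so it is optimal on every such graph.

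### 4.1 Polynomial-Time Risk Minimization and Counting

Theorem 1 follows from our main result.

**Theorem 2 (Cube decomposition).** *Let $G$ satisfy (TC). In time $\mathrm{poly}(n)$ one can compute at most $2n\omega$ cubes whose union is $\mathcal H$. In the same time one can compute a partition of $\mathcal H$ into at most $2n\omega^2$ cubes.*

Every member of every cube is a halfspace. Within a cube we can therefore optimize, count, and sample one block at a time.

**Corollary 3 (ERM and counting are poly-time).** *Let $G$ satisfy (TC). Halfspace separation and ERM over $\mathcal H$ take polynomial time. Moreover, given rational weights $w_x(0),w_x(1)\ge0$ for all $x\in V$, one can compute*
$$Z=\sum_{h\in\mathcal H}\prod_{x\in V}w_x(h(x))$$
*in polynomial time. If $Z>0$, one can draw $h\in\mathcal H$ with probability proportional to its term in expected polynomial time.*

A $k$-dimensional cube inside $\mathcal H$ shatters $k$ vertices, one from each block. Hence every cube in Theorem 2 has at most $2^{\mathrm{vc}}$ members.

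**Corollary 4.** *If $G$ satisfies (TC), then $|\mathcal H|\le 2n\omega\,2^{\mathrm{vc}}$.*

### 4.2 Hardness of Consistency Checking

The next theorem answers Open Problem 1 of Elaroussi et al. (2024). It also shows that the tractability of $S_4$ spaces does not extend to $S_3$ spaces, unless $\mathrm P=\mathrm{NP}$.

**Theorem 5 (Carathéodory number two is hard).** *Halfspace separation is NP-complete for order convexity, even on posets with no chain of four elements. Unless $\mathrm{RP}=\mathrm{NP}$, these halfspaces are not properly PAC learnable in time polynomial in the size of the poset, $1/\varepsilon$, and $1/\delta$.*

The candidate suggested with the problem is easy.

**Proposition 6.** *Every connected graph has at most $2|E|+2$ triangle-path halfspaces, and they can be listed in polynomial time.*

Finally, (TC) asks for a vertex of $I(x,p)\cap I(x,q)$ at distance one from $p$ and $q$. Allowing distance two destroys tractability.

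**Proposition 7.** *Geodesic halfspace separation is NP-complete on graphs with the following property: whenever $x$ is equidistant from the ends of an edge $pq$, some vertex of $I(x,p)\cap I(x,q)$ is within distance two of $p$ and $q$.*

## 5. Online Learning

In each round an adversary presents a vertex, the learner predicts its label, and the true label is revealed. In the realizable case all labels agree with some $h\in\mathcal H$. In the agnostic case we measure the *regret*, the number of mistakes in excess of those of the best halfspace.

**Theorem 8 (Poly-time online learning).** *Let $G$ satisfy (TC).*

1. *In the realizable case, a deterministic learner makes at most $\log_2|\mathcal H|\le\mathrm{vc}+\log_2(2n\omega)$ mistakes, using time $\mathrm{poly}(n)$ per round.*
2. *In the agnostic case with $T$ rounds, a randomized proper learner has expected regret $O(\sqrt{T(\mathrm{vc}+\log n)})$, using expected time $\mathrm{poly}(n,T)$.*

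**Lower bounds.** Every deterministic learner can be forced to make $\mathrm{vc}$ mistakes. The first bound is thus within an additive $\log_2(2n\omega)$ of the optimum on every graph with (TC). A logarithmic term is necessary: on a path, $\mathrm{vc}\le2$, while $\lfloor\log_2n\rfloor$ mistakes can be forced.

## 6. Structural Lemmas regarding Geodesic Halfspaces

The first two lemmas hold in every graph.

**Lemma 9.** *Every $h\in\mathcal H$ satisfies the following rules.*

- **(R1)** *If $y\in I(x,z)$ and $h(x)=h(z)$, then $h(y)=h(x)$.*
- **(R2)** *If $y\in I(x,z)$ and $h(x)\ne h(y)$, then $h(z)=h(y)$.*
- **(R3)** *If $y\in I(x,p)\cap I(x,q)$ and $h(p)\ne h(q)$, then $h(y)=h(x)$.*
- **(R4)** *If $p\in I(x,y)$, $q\in I(x',y)$, $h(p)\ne h(q)$, and $h(x)=h(x')$, then $h(x)\ne h(y)$.*

**Lemma 10.** *Let $K$ be a clique, let $z\in V$, and let $S$ be the set of vertices of $K$ nearest to $z$. Every halfspace is constant on $S$ or constant on $K\setminus S$.*

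Call a cube *reduced* if (R1)–(R4) hold for it, with $\equiv$ in place of equal labels and $\perp$ in place of different labels. Any cube $Q$ can be reduced as follows. While some rule has its premises true and its conclusion false, add the conclusion to the equations of $Q$.

By Lemma 9, this does not change $Q\cap\mathcal H$. Each step lowers the dimension or empties the set, and there are $O(n^5)$ rule instances, so the process takes polynomial time. We denote its result, a reduced cube or $\emptyset$, by $\mathrm{Reduce}(Q)$.

Two kinds of edges will matter.

- An *anchor* is an edge whose ends are fixed with different labels.
- A *link* is an edge whose ends are free and lie in different blocks.

**In Lemmas 11–14, $G$ satisfies (TC) and $Q$ is a reduced cube with at least one anchor.**

**Lemma 11.** *Let $pq$ be an anchor.*

1. *If $d(x,p)<d(x,q)$, then $x\equiv p$. In particular, every free vertex is equidistant from $p$ and $q$.*
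2. *If $x'$ is an apex of $x$ over $pq$, then $x'\equiv x$. In particular, every block contains a common neighbor of $p$ and $q$.*
3. *Common neighbors of $p$ and $q$ that lie in different blocks are adjacent.*

A *frame* is a clique that consists of two fixed vertices and exactly one vertex from each block. By Lemma 11, an anchor together with any choice of one common neighbor per block is a frame. Hence
$$\dim Q\le\omega-2. \tag{2}$$

Two blocks may meet far from the anchor we started with. The key fact is that there is always another anchor where they meet.

**Lemma 12.** *For every link $xy$ there is an anchor $pq$ such that $\{p,q,x,y\}$ is a clique.*

That anchor restricts which vertices can be closer to one end of the link than to the other.

**Lemma 13.** *Let $xy$ be a link and let $pq$ be an anchor as in Lemma 12. If $d(z,x)\ne d(z,y)$ and $d(z,p)=d(z,q)$, then $z$ lies in the block of $x$ or in the block of $y$.*

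## 7. A Polynomial-Time Decomposition Algorithm

A reduced cube may still contain labelings that are not halfspaces. Branching on the label of one block could then take exponential time. The next lemma gives a branching in which no block stays free on both sides.

**Lemma 14 (Branching).** *If $Q\not\subseteq\mathcal H$, then $\dim Q\ge2$, and in polynomial time one can find $Q_1,Q_2\subseteq Q$ with*
$$Q\cap\mathcal H\subseteq Q_1\cup Q_2\qquad\text{and}\qquad|Q_1\cap Q_2|\le1,$$
*such that one of the following holds.*

- **(a)** *$Q_1$ and $Q_2$ are cubes of positive dimension, and $\dim Q_1+\dim Q_2=\dim Q$.*
- **(b)** *$Q_1$ is a cube of dimension $\dim Q-1$, and $|Q_2|\le1$.*

The idea is to apply Lemma 10 to a frame. A frame represents every block, so the resulting alternative constrains the whole cube. The proof shows that a violated shortest path yields a suitable frame, unless one label of some block determines the entire halfspace. The latter gives outcome (b).

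**Algorithm 1:** $\mathrm{Decompose}(Q)$

*Input:* a cube $Q$ with an anchor, or $\emptyset$. *Output:* cubes whose union is $Q\cap\mathcal H$.

1. Set $Q\leftarrow\mathrm{Reduce}(Q)$. If $Q=\emptyset$, return.
2. If $Q\subseteq\mathcal H$, output $Q$ and return.
3. Compute $Q_1$ and $Q_2$ by Lemma 14.
4. Run $\mathrm{Decompose}(Q_1)$ and $\mathrm{Decompose}(Q_2)$.

For Step 2, we check for every triple with $y\in I(x,z)$ whether the equations of $Q$ remain solvable after adding $f(x)=f(z)$ and $f(x)\ne f(y)$. This takes polynomial time and returns a violation of (1) if there is one. An anchor of $Q$ is an anchor of every cube contained in $Q$, so the recursive calls have valid inputs.

## 8. Bounding the Number of Cubes

**Proof of Theorem 2.** Consider a call of Algorithm 1 whose cube has dimension $k$ after Step 1. We claim that:

- its recursion tree has at most $\max\{1,k\}$ leaves;
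- the output cubes have union $Q\cap\mathcal H$, and their dimensions sum to at most $k$;
- any two output cubes share at most one labeling.

We use induction on $k$. The claims are immediate if the call stops at Step 2. Otherwise $k\ge2$, and we use the fact that reducing never increases the dimension. In outcome (a) there are at most $\dim Q_1+\dim Q_2=k$ leaves. In outcome (b) there are at most $(k-1)+1$. The second claim follows from Lemma 14 in the same way. The third holds because outputs from different branches intersect inside $Q_1\cap Q_2$.

Now order the vertices as $v_1,\dots,v_n$ so that each $v_j$ with $j\ge2$ has an earlier neighbor. For $j\ge2$ and $\alpha\in\{0,1\}$, let
$$Q_{j,\alpha}=\{f: f(v_1)=\dots=f(v_{j-1})=\alpha,\ f(v_j)=1-\alpha\}.$$
These $2(n-1)$ cubes partition the nonconstant labelings, and each has an anchor. Run Algorithm 1 on each of them. By (2), each run has at most $\max\{1,\omega-2\}\le\omega$ leaves and so takes polynomial time. Adding the two constant labelings, we obtain at most $2n\omega$ cubes whose union is $\mathcal H$.

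It remains to make the cubes from one run disjoint. From each of them, remove the at most $\omega$ labelings that it shares with earlier outputs. A $k$-dimensional cube minus one labeling is a disjoint union of $k$ cubes, according to the first block that differs from the removed labeling. Hence a $k$-dimensional output is replaced by at most $1+\omega k$ cubes. One run then yields at most $\omega+\omega(\omega-2)\le\omega^2$ cubes, and the total is at most $2n\omega^2$. ∎

## Appendix A. Proofs of the Structural Lemmas

**Proof of Lemma 9.** Rules (R1) and (R2) restate (1). For (R3), one of $p,q$ has the same label as $x$, so (R1) applies. For (R4), if $h(x)=h(x')=h(y)$, then (R1) gives $h(p)=h(y)=h(q)$, a contradiction. ∎

**Proof of Lemma 10.** For $s\in S$ and $t\in K\setminus S$ we have $s\in I(t,z)$. Suppose a halfspace $h$ takes both values on $S$ and both values on $K\setminus S$. For each $\alpha\in\{0,1\}$, choose $s\in S$ with label $\alpha$ and $t\in K\setminus S$ with label $1-\alpha$. Then (R2) gives $h(z)=\alpha$ for both values of $\alpha$, which is impossible. ∎

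**Proof of Lemma 11.** If $d(x,p)<d(x,q)$, then $p\in I(q,x)$, and (R2) gives $x\equiv p$. This proves the first item. The second follows from (R3) and (TC). For the third, let $x$ and $y$ be distinct nonadjacent common neighbors. Then $p,q\in I(x,y)$, and (R4) with $x'=x$ gives $x\perp y$. So $x$ and $y$ do not lie in different blocks. ∎

**Proof of Lemma 12.** It suffices to find an anchor with one end adjacent to both $x$ and $y$. By Lemma 11(1), the other end is then adjacent to both as well.

Let $uv$ be any anchor. Each of $x,y$ is equidistant from $u$ and $v$. If $y$ were closer to them than $x$ is, then $y\in I(x,u)\cap I(x,v)$, and (R3) would give $x\equiv y$. By symmetry, all four distances have the same value $k$.

Let $a$ be an apex of $u$ over $xy$. Then $d(a,u)=k-1$ and $d(a,v)\in\{k-1,k\}$. If $d(a,v)=k-1$, then (R3) gives $x\equiv a\equiv y$, which is false. So $d(a,v)=k$, and $a\equiv u$ by Lemma 11(1).

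Now $v$ is at distance $k$ from both $a$ and $x$. Let $c$ be an apex of $v$ over $ax$. Then $d(c,v)=k-1$ and $d(c,u)\in\{k-1,k\}$. If $d(c,u)=k$, then $c\equiv v$, and $ac$ is the required anchor.

Suppose instead that $d(c,u)=k-1$. Then (R3) gives $c\equiv x$, so $c\ne y$. Also $c$ is not adjacent to $y$, since otherwise (R3) would give $c\equiv y$. As $a$ is adjacent to both $c$ and $y$, we have
$$a\equiv u,\qquad c\equiv x,\qquad a\in I(c,y).$$

Repeat the argument with $u$ and $v$ exchanged. Either we find the required anchor, or we find vertices $b$ and $c'$ with
$$b\equiv v,\qquad c'\equiv x,\qquad b\in I(c',y).$$
In the latter case $a\perp b$ and $c\equiv c'$, so (R4) gives $c\perp y$. Then $x\perp y$, contradicting the fact that $xy$ is a link. ∎

**Proof of Lemma 13.** Say $d(z,y)=D$ and $d(z,x)=D+1$. Since $p$ and $q$ are adjacent to both $x$ and $y$, their common distance from $z$ is $D$ or $D+1$. If it is $D+1$, then $y\in I(z,p)\cap I(z,q)$, and (R3) gives $z\equiv y$. If it is $D$, then $p,q\in I(z,x)$, and (R4) gives $z\perp x$. ∎

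## Appendix B. Missing Details for Section 7

**Proof of Lemma 14.** Let $K$ be a frame and $z$ a vertex, and let $S$ be the set of vertices of $K$ nearest to $z$. Say that $z$ *splits* $K$ if each of $S$ and $K\setminus S$ contains one fixed vertex and at least one free vertex. In that case put
$$Q_1=\{f\in Q: f\text{ is constant on }S\},\qquad Q_2=\{f\in Q: f\text{ is constant on }K\setminus S\}.$$
By Lemma 10, these sets cover $Q\cap\mathcal H$. The first fixes exactly the blocks that meet $S$, and the second fixes exactly the other blocks. So they are cubes that share one labeling and satisfy (a).

We now distinguish two cases.

**Case 1: some fixed vertex $a$ and some link $xy$ satisfy $d(a,x)\ne d(a,y)$.**

Take an anchor $pq$ from Lemma 12, and extend $\{p,q,x,y\}$ to a frame $K$ using Lemma 11. Since $a$ lies in no block, Lemma 13 gives $d(a,p)\neq d(a,q)$. The distances from $a$ to a clique take at most two values. Hence the vertices of $K$ nearest to $a$ include exactly one of $p,q$ and exactly one of $x,y$. Thus $a$ splits $K$.

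**Case 2: every fixed vertex is equidistant from the two ends of every link.**

Since $Q\not\subseteq\mathcal H$, there are $f\in Q$ and a shortest path $x_0,\dots,x_\ell$ such that $f(x_0)=f(x_\ell)$ and $f$ is not constant on the path. We first determine the shape of this path.

No two of its vertices satisfy $x_i\perp x_j$. Otherwise, taking $i<j$, rule (R2) would give $x_0\equiv x_i$ and $x_\ell\equiv x_j$, contradicting $f(x_0)=f(x_\ell)$.

By (R1), the classes of $\equiv$ cut the path into contiguous *segments*. By the previous paragraph, at most one segment is fixed, and distinct free segments lie in distinct blocks. There are at least three segments, because $f$ changes value at least twice along the path.

The path contains no link. To see this, suppose $x_ix_{i+1}$ is a link, and take a vertex $z$ from a segment containing neither of its ends. Since the path is shortest, $d(z,x_i)\neq d(z,x_{i+1})$. By the assumption of Case 2, $z$ is free, so it is equidistant from the ends of every anchor. Lemma 13 then places $z$ in the block of $x_i$ or of $x_{i+1}$, a contradiction.

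So one of any two consecutive segments is fixed. It follows that there are exactly three segments, and only the middle one is fixed. Let $x$ be the last vertex of the first segment, let $a$ be its successor, and let $z=x_\ell$. Then $a$ is a fixed neighbor of $x$, the vertices $x$ and $z$ lie in different blocks, and
$$d(z,a)=d(z,x)-1. \tag{3}$$
In particular, $\dim Q\ge2$.

*Case 2a: every free common neighbor of $x$ and $a$ lies in the block of $x$.*

Suppose $h\in Q\cap\mathcal H$ and $h(x)\ne h(a)$. Since $a$ is fixed, this determines $h$ on the block of $x$, and hence on all common neighbors of $x$ and $a$. By (R2), a vertex that is closer to one end of the edge $xa$ has the label of that end. By (TC) and (R3), every other vertex has the label of an apex over $xa$.

So $h$ equals one specific labeling $g$, which can be computed in polynomial time. Put $Q_1=\{f\in Q:f(x)=f(a)\}$ and $Q_2=\{g\}\cap Q$. This is outcome (b).

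*Case 2b: $x$ and $a$ have a free common neighbor $y$ outside the block of $x$.*

Then $xy$ is a link, so by Lemma 12 there is an anchor $pq$ with both ends adjacent to $x$. Name its ends so that $p\equiv a$. Let $z'$ be an apex of $z$ over $pq$. It lies in the block of $z$, so Lemma 11 gives a frame $K$ containing $p,q,x,z'$.

Every free vertex of $K$ other than $x$ forms a link with $x$. Since $a$ is adjacent to $x$, the assumption of Case 2 makes $a$ adjacent to all free vertices of $K$. Moreover $d(a,p)\le1$. Otherwise $x\in I(a,p)$, and (R1) would make $x$ fixed.

Let $D=d(z,z')$, so that $d(z,p)=D+1$. Using $d(a,p)\le1$, equation (3), and the edge $xz'$, we get
$$D\le d(z,a)=d(z,x)-1\le D.$$
Thus $a$ and $z'$ are at distance $D$ from $z$, while $p$ and $x$ are at distance $D+1$. In particular $a\ne p$, so $a$ and $p$ are adjacent. Therefore $(K\setminus\{q\})\cup\{a\}$ is a frame, and $z$ splits it.

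Every vertex, anchor, and frame used above can be found in polynomial time from $Q$ and the distance matrix. ∎

## Appendix C. Supervised and Online Learning

**Proof of Corollary 3.** The number of sample errors is a sum over vertices. To minimize it over one cube, choose for each block the better of its two labelings. The best result over the cubes of Theorem 2 is an empirical risk minimizer. For separation, label $A$ by $1$ and $B$ by $0$, and test whether the minimum is zero.

For counting, use the partition from Theorem 2. A cube with member $f$ and blocks $B_1,\dots,B_k$ contributes
$$\prod_{x\text{ fixed}}w_x(f(x))\cdot\prod_{i=1}^k\Big(\prod_{x\in B_i}w_x(f(x))+\prod_{x\in B_i}w_x(1-f(x))\Big)$$
to $Z$. To sample, choose a cube with probability proportional to its contribution. Then label its blocks independently, each in proportion to the two terms of its factor. ∎

**Proof of Theorem 1.** Every ERM rule attains the two stated sample bounds (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8 and Chapter 28). Corollary 3 implements such a rule in polynomial time. ∎

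**Proof of Theorem 8.** Halving predicts the majority label among the consistent hypotheses and makes at most $\log_2|\mathcal H|$ mistakes (Littlestone, 1988). Corollary 3, with weights in $\{0,1\}$, computes both vote counts. Corollary 4 bounds $|\mathcal H|$.

Randomized Weighted Majority draws a hypothesis with probability proportional to $\beta^{M}$, where $M$ is its number of past errors. For a suitable rational $\beta$, its expected regret is $O(\sqrt{T\log|\mathcal H|})$ (Littlestone and Warmuth, 1994). The weight $\beta^M$ is a product over vertices, so Corollary 3 implements the draw. ∎

## Appendix D. Missing Details for Section 4.2

Both reductions start from the following problem, which we call **Triples**. The input is a set $N$ of variables, two distinguished variables $\mathsf T,\mathsf F\in N$, and a list of ordered triples of distinct variables. The question is whether some $\sigma:N\to\{0,1\}$ satisfies $\sigma(\mathsf T)=1$, $\sigma(\mathsf F)=0$, and
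$$\sigma(j)\in\{\sigma(i),\sigma(k)\}\qquad\text{for every listed triple }(i,j,k).$$

Triples is NP-hard, by reduction from two-coloring of 3-uniform hypergraphs (Lovász, 1973). Elaroussi et al. (2024) reduce from the same problem for Carathéodory number three. For each hypergraph vertex $i$, create variables $i$ and $\bar i$ and the triples $(i,\mathsf T,\bar i)$ and $(i,\mathsf F,\bar i)$. Together these say exactly that $\sigma(i)\ne\sigma(\bar i)$. For each hyperedge $\{i,j,k\}$, add the triple $(i,\bar j,k)$. It is violated exactly when $\sigma(i)=\sigma(j)=\sigma(k)$.

Both separation problems below are in NP, since a proposed halfspace can be checked on all triples of points.

**Proof of Theorem 5.** Given an instance of Triples, build a poset with three levels.

- For each variable $i$, create a bottom element $b_i$, a top element $t_i$, and two middle elements $m_i^0,m_i^1$ that lie above $b_i$ and below $t_i$.
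- For each triple $\tau=(i,j,k)$, create a middle element $m_\tau$ that lies above $b_i,b_j$ and below $t_j,t_k$.

Taking the transitive closure only adds relations between bottom and top elements. So no chain has four elements. Every three-element chain consists of a middle element, one of its listed bottom elements, and one of its listed top elements. Let
$$A=\{b_{\mathsf T}\}\cup\{m_i^1:i\in N\},\qquad B=\{b_{\mathsf F}\}\cup\{m_i^0:i\in N\}.$$

Suppose a halfspace $h$ equals $1$ on $A$ and $0$ on $B$. Both labels occur between $b_i$ and $t_i$, so $h(b_i)\ne h(t_i)$. Set $\sigma(i)=h(b_i)$, which gives $\sigma(\mathsf T)=1$ and $\sigma(\mathsf F)=0$. If $\sigma$ violated $\tau=(i,j,k)$, then both labels would occur on $\{b_i,b_j\}$ and both would occur on $\{t_j,t_k\}$. Convexity would then force $m_\tau$ into both classes. Hence $\sigma$ is a solution.

Conversely, let $\sigma$ be a solution. Put $h(b_i)=\sigma(i)$, $h(t_i)=1-\sigma(i)$, and $h(m_i^\alpha)=\alpha$. Consider a triple $\tau=(i,j,k)$. If $\sigma(i)=\sigma(j)$, give $m_\tau$ the common label of $b_i$ and $b_j$. Otherwise $\sigma(j)=\sigma(k)$, and we give it the common label of $t_j$ and $t_k$. In every three-element chain, the middle element now agrees with at least one end. So $h$ is a halfspace separating $A$ from $B$.

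The learning statement follows by the argument of Pitt and Valiant (1988). Run a proper learner on the uniform distribution over the labeled set $A\cup B$, with $\varepsilon=1/(|A\cup B|+1)$ and $\delta=1/3$. Accept if, within its time bound, it returns a separating halfspace. This is an RP algorithm for separation. ∎

**Proof of Proposition 6.** The *border* of a set consists of its vertices that have a neighbor outside it. We use the following known fact: if $H$ is a monophonic halfspace, then the borders of $H$ and of $V\setminus H$ are cliques (Duchet, 1988; Bressan et al., 2024).

We claim that $H$ is a triangle-path halfspace if and only if both borders are cliques and the cut edges form a matching.

For necessity, induced paths are triangle paths, so $H$ is a monophonic halfspace and both borders are cliques. Every path on three vertices is a triangle path, so no vertex has two neighbors across the cut.

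For sufficiency, suppose a triangle path leaves one side at $x$ and next returns to it at $x'$. Then $xx'$ is a chord, because the border is a clique. So exactly one vertex lies between $x$ and $x'$ on the path. That vertex has two neighbors across the cut, a contradiction.

Now let $H$ be a nontrivial triangle-path halfspace, and let $uv$ be a cut edge with $u\in H$. For $x\in H$, a shortest path from $x$ to $v$ leaves $H$ along some edge $pp'$ with $p\in H$. If $p=u$, then $d(x,u)<d(x,v)$. Otherwise $p'\ne v$, and
$$d(x,v)\ge d(x,p)+2>d(x,p)+1\ge d(x,u).$$
The symmetric statement holds outside $H$, so $H=\{x:d(x,u)<d(x,v)\}$. There are at most $2|E|$ such sets, and the claim tests each one in polynomial time. ∎

**Proof of Proposition 7.** Given an instance of Triples, start with a clique on $N$. For each triple $(i,j,k)$, add a new path $x,y,z$, called a *gadget*, together with the edges $xi$, $yj$, and $zk$. Let $A=\{\mathsf T\}$ and $B=\{\mathsf F\}$.

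Each clique vertex is within distance two of every vertex, so the diameter is at most three. The graph has the stated property. Indeed, if a vertex is at distance at most two from both ends of an edge, it serves as its own witness. If it is at distance three from both, it is a gadget vertex, and its clique neighbor is a witness.

Suppose a halfspace $h$ separates $A$ from $B$. Let $x$ be a gadget vertex with clique neighbor $i$, and choose $r\in\{\mathsf T,\mathsf F\}$ with $h(r)\ne h(i)$. Then $i\in I(r,x)$, so (R2) gives $h(x)=h(i)$. Each gadget is a shortest path, so by (1) the restriction of $h$ to $N$ solves the instance.

Conversely, extend a solution by giving each gadget vertex the label of its clique neighbor. Only clique edges and gadget edges can then join different labels. We show that no shortest path contains two label-changing edges, which proves (1).

- Two consecutive label-changing edges are both clique edges or both gadget edges. The first is impossible on a shortest path. The second would violate the corresponding triple.
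- Two nonconsecutive label-changing edges must be the first and last edges of a shortest path of length three. Its ends are gadget vertices, so both edges are gadget edges. Then all four vertices lie in one gadget, which has only three vertices.

Hence the extension is a halfspace separating $A$ from $B$. ∎
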